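# The Sharp Order of Timescale Separation in Smooth Contracting Neural Networks

Claude

*Autonomous unpublished manuscript*

**In continuous-time recurrent backpropagation, a parameter $\tau$ sets the speed of the weights relative to the neurons. We determine, up to a constant factor, how small $\tau$ must be in the worst case. The network is assumed to contract at rate $\beta$ in a given norm, the relevant first and second derivatives of the network and loss are bounded, and the second derivative of the network in its state is Hölder continuous with exponent $\alpha\in[0,1]$. The answer is $\beta^{3+1/(1+\alpha)}$, in every norm and every dimension at least two. A bounded third derivative therefore relaxes the known sufficient order $\beta^4$ to $\beta^{7/2}$. A network of two tanh neurons shows that bounds on higher derivatives give no further gain.**

## 1 Introduction

Recurrent backpropagation trains the equilibrium of a network by running three processes together: the neurons, an adjoint system that estimates sensitivities, and the weights (Almeida, 1987; Pineda, 1989). Flynn (2015) proved that if the network is contracting in some norm and its first and second derivatives are bounded, then a fixed ratio $\tau$ between the weight and neuron rates drives the gradient to zero after a warm-up period. When the derivative bounds are held fixed and the contraction rate $\beta$ decreases, his ratio has order $\beta^4$. He also suggested that a good choice of norm might make the separation less costly.

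This letter determines how far that order can be improved. We keep the contraction hypothesis and the derivative bounds, and suppose that the second derivative of the network in its state is $\alpha$-Hölder continuous. If the objective is bounded below, then

$$\tau\le c\,\beta^{3+1/(1+\alpha)}$$

guarantees that the gradient tends to zero, without a warm-up. The constant $c$ depends only on the derivative bounds, measured with the contraction norm on states and the Euclidean norm on weights. Conversely, every normed space of dimension at least two carries a system in this class for which almost every trajectory fails whenever $\tau>32\beta^{3+1/(1+\alpha)}$.

Thus the worst-case exponent is decided by smoothness, and the norm affects the order only through $\beta$ and the derivative bounds. The exponent decreases from $4$ to $7/2$ as $\alpha$ goes from $0$ to $1$. It then stops decreasing: two tanh neurons with squared error already require order $\beta^{7/2}$.

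The reason for the gain is easy to see for one neuron. If $f'\le-\beta$ everywhere and $f'''$ is bounded, then $f''=O(\sqrt\beta)$ wherever $f'=O(\beta)$. This is Glaeser's (1963) inequality for nonnegative functions. A neuron that relaxes slowly must therefore be nearly linear.

Two difficulties arise in a network. First, contraction does not restrict how fast the state rotates, and a general norm offers no quadratic energy with which to separate rotation from decay. We handle this with a rigidity estimate in the spirit of the theorem of Mazur and Ulam (1932). Its proof uses the relation between a complex quadratic equation and conjugate functions that is familiar from Constantin, Lax, and Majda (1985). Second, the adjoint system runs forward in time, so it is not the true adjoint of the network trajectory. To apply the rigidity estimate to it, we must reverse time and control the acceleration of the neurons as well as their velocity.

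Earlier work on this learning rule includes the local analysis of Riaza and Zufiria (2003) and a discrete scheme with an adaptive inner loop (Flynn, 2020). Sufficient separations for other interconnected systems were given by Del Vecchio and Slotine (2013), Hauswirth, Bolognani, Hug, and Dörfler (2019), and Carnevale, Bastianello, Schenato, Notarstefano, and Carli (2026).

The closest quantitative results concern single-loop bilevel optimization. There the network is replaced by gradient descent on a strongly convex function, whose condition number $\kappa$ plays the role of $1/\beta$. The admissible outer step has been raised from order $\kappa^{-6}$ (Ji, Liu, Liang, & Ying, 2022) to $\kappa^{-5}$ (Zhou et al., 2026) and $\kappa^{-4}$ (Ying, Wu, & Liao, 2026). These results are in discrete time and assume Lipschitz Hessians, which corresponds to $\alpha=0$. Ours are in continuous time, need no gradient structure, and go below the exponent $4$ for every $\alpha>0$. The lower bounds of Chen, Ji, and Zhang (2026) address a different quantity, the number of oracle calls needed by general algorithms.

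## 2 Optimization System

The network is $\dot x=f(x,w)$, with state $x\in\mathbb R^n$ and weights $w\in\mathbb R^d$. Its equilibrium is $x^*(w)$, and the objective is $\Phi(w)=g(x^*(w))$. Write

$$A=D_xf,\qquad B=D_wf,\qquad T=D_x^2f.$$

We measure time in the units of the neurons. System 2.7 of Flynn (2015) then reads

$$\dot x=f(x,w),\qquad \dot y=A^{\top}y-\nabla g(x),\qquad \dot w=\tau h,\quad h=B^{\top}y, \tag{2.1}$$

where $\tau>0$ and all derivatives are evaluated at the current $(x,w)$.

For fixed $w$, the first two equations have the equilibrium $(x^*,y^*)$, with $y^*=A^{-\top}\nabla g$ evaluated at $x^*$. By implicit differentiation, the value of $h$ at this point is

$$h^*=-\nabla\Phi(w).$$

## 3 Stability and Smoothness Criteria

Fix any norm $\|\cdot\|$ on the states. Adjoint variables carry the dual norm $\|\cdot\|_*$, weights carry the Euclidean norm $|\cdot|$, and derivatives carry the induced multilinear norms. The matrix measure is

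$$\mu(M)=\lim_{s\to0^+}\frac{\|I+sM\|-1}{s}.$$

**Assumption 1.** *The functions $f$ and $g$ are $C^2$, and the following hold for some $\beta\in(0,1]$, $\alpha\in[0,1]$, and $L\ge1$.*

(a) *$\mu(D_xf)\le-\beta$ everywhere.*

(b) *$\|D_x^2f\|\le L$ everywhere, and $\|D_x^2f(x,w)-D_x^2f(x',w)\|\le L\|x-x'\|^\alpha$ for all $x\ne x'$ and all $w$.*

(c) *There is a nonempty closed set $\Omega\subseteq\mathbb R^n$ that is forward invariant for $\dot x=f(x,w(t))$ under every continuous $w(t)$. Whenever $x$ is within distance $1$ of $\Omega$, the norms of $D_wf$, $D^2_{x,w}f$, $D_w^2f$, $D_xg$, and $D_x^2g$ are at most $L$.*

(d) *$\Phi$ is bounded below.*

For $\alpha=0$, part b asks only for a bounded second derivative, as in Flynn (2015). A bound on $D_x^3f$ gives $\alpha=1$. The set $\Omega$ may be all of $\mathbb R^n$; it is included to accommodate losses such as squared error. Throughout, we put

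$$\nu=\frac1{1+\alpha}\in[\tfrac12,1],$$

and $C$ denotes a constant that depends only on $L$ and may change between occurrences.

We use the following standard facts (Desoer & Haneda, 1972; Lohmiller & Slotine, 1998). A solution of $\dot\xi=M\xi+b$ satisfies $D^+\|\xi\|\le\mu(M)\|\xi\|+\|b\|$, where $D^+$ is the upper right derivative. We have $\mu(M+M')\le\mu(M)+\|M'\|$, and $\mu(M)\le-\beta$ implies $\|M^{-1}\|\le1/\beta$. An autonomous contracting field has exactly one equilibrium. Finally, the measure of $M^\top$ in the dual norm equals $\mu(M)$ (Flynn, 2015, proposition 1).

For the rest of this section, $(x(t),w(t))$ is an arbitrary continuous path, which need not solve equation 2.1. Let $A(t)$ and $T(t)$ be the derivatives along it. Expanding $D_xf(x+a,w)$ about $x$ and using parts a and b of assumption 1 gives

$$\mu\big(A(t)+T(t)(a,\cdot)\big)\le L\|a\|^{1+\alpha}\qquad\text{for all }a\in\mathbb R^n. \tag{3.1}$$

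Extend $A$ linearly and $T$ bilinearly to $\mathbb C^n$, and consider

$$\dot z=A(t)z+\tfrac12T(t)(z,z). \tag{3.2}$$

Because $T$ is symmetric, the imaginary part of $z=a+ib$ satisfies

$$\dot b=\big(A+T(a,\cdot)\big)b. \tag{3.3}$$

So inequality 3.1 controls the imaginary part as long as the real part is small.

For holomorphic families of solutions there is also control in the other direction. Let $F$ be $\mathbb C^n$-valued and holomorphic near the disc $|s|\le R$, with $F(0)=0$. Then for $|s|\le R'<R$,

$$\|\operatorname{Re}F(s)\|\le\frac2\pi\log\Big(\frac{R+R'}{R-R'}\Big)\max_{|s'|=R}\|\operatorname{Im}F(s')\|. \tag{3.4}$$

Indeed, $-\operatorname{Re}F$ is the convolution of the boundary values of $\operatorname{Im}F$ with the conjugate Poisson kernel $2\rho\sin\theta/(1-2\rho\cos\theta+\rho^2)$, where $\rho=|s|/R$ (Zygmund, 1959). This kernel has mean absolute value $\frac2\pi\log\frac{1+\rho}{1-\rho}$. It is real and scalar, so the estimate holds in any norm.

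Put $N(z)=\max\{\|\operatorname{Re}z\|,\|\operatorname{Im}z\|\}$ and $\delta=1/2200$.

**Proposition 1.** *Let assumption 1 hold and let $S>0$. If $N(z(t_0))\le\delta(LS)^{-\nu}$, then the solution of equation 3.2 exists on $[t_0,t_0+S]$ and satisfies $N(z(t))\le11N(z(t_0))$ there.*

**Proof.** Write $z(t_0)=a_0+ib_0$ and $r=N(z(t_0))$. Let $J=10^4$. We use induction on $l$ to prove the statement for all intervals with $LS\le J^l$.

For $l=0$, we have $D^+N\le LN^2$ and $LSr\le\delta(LS)^{1-\nu}\le\delta$. Hence $N\le r/(1-\delta)$ on the interval.

For the inductive step, let $F(t,s)$ solve equation 3.2 with

$$F(t_0,s)=2b_0s-4a_0s^2,\qquad s\in\mathbb C.$$

Then $F(t,0)=0$ and $F(t,i/2)=z(t)$. The set of $s$ for which this solution exists up to time $t$ is open, and $F(t,\cdot)$ is holomorphic on it.

Put $t_j=t_0+jS/J$ and $R_j=1-j/(4J)$. We claim that for each $j=0,\dots,J$, the solution exists and satisfies

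$$\|\operatorname{Im}F(t,s)\|\le6r\,e^{(t-t_0)/(2S)}\le10r\qquad(t_0\le t\le t_j,\ |s|\le R_j). \tag{3.5}$$

This is immediate for $j=0$. Suppose it holds for some $j<J$, and let $|s|\le R_{j+1}$. Inequality 3.4 gives

$$N(F(t_j,s))\le\frac{20r}{\pi}\log(8J)\le100r\le\delta(LS/J)^{-\nu},$$

where the last step uses $J^\nu\ge100$. The induction hypothesis on $l$ therefore continues this solution through $[t_j,t_{j+1}]$, with $N(F)\le1100r$. By equations 3.1 and 3.3, the exponential growth rate of $\|\operatorname{Im}F\|$ on this interval is at most

$$L(1100r)^{1+\alpha}\le\frac{(1100\delta)^{1+\alpha}}{S}\le\frac1{2S}.$$

This proves the claim for $j+1$.

Taking $j=J$ gives the bound in equation 3.5 on the whole time interval for $|s|\le3/4$. In particular, $\|\operatorname{Im}z(t)\|\le10r$. Inequality 3.4 with $R=3/4$ and $R'=1/2$ gives $\|\operatorname{Re}z(t)\|\le(20r/\pi)\log5\le11r$. ∎

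We use this result to bound $T$ on curves that nearly solve the linearized equation or its adjoint. For $C^1$ curves on an interval $I=[t_a,t_b]$, define

$$[\xi]=\|\xi(t_a)\|+\int_I\|\dot\xi-A\xi\|\,dt,\qquad [p]_*=\|p(t_b)\|_*+\int_I\|\dot p+A^\top p\|_*\,dt.$$

**Proposition 2.** *Let assumption 1 hold. Along any continuous path, on any interval $I$ of length at most $1/\beta$, all $C^1$ curves $p,\xi,\eta$ satisfy*

$$\Big|\int_I\langle p,T(\xi,\eta)\rangle\,dt\Big|\le C\beta^{-\nu}[p]_*[\xi][\eta]. \tag{3.6}$$

*At any single point $(x,w)$, all vectors $p,\xi,\eta$ satisfy*

$$|\langle p,T(\xi,\eta)\rangle|\le C\beta^{-2-\nu}\|A^\top p\|_*\|A\xi\|\,\|A\eta\|. \tag{3.7}$$

The proof is in the appendix. Using only $\|T\|\le L$ would give these bounds with $\nu$ replaced by $1$.

## 4 Optimization Criteria

Our aim is to show that $\nabla\Phi(w(t))\to0$. Following Flynn (2015, condition 4.1), we also consider the descent condition

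$$|h-h^*|\le\tfrac14|h|. \tag{4.1}$$

Whenever it holds,

$$\frac{d}{dt}\Phi(w)=-\tau\langle h^*,h\rangle\le-\tfrac34\tau|h|^2. \tag{4.2}$$

Consider a solution of equation 2.1 with $x(0)\in\Omega$, and let $u=\dot x$. Since $\dot u=Au+\tau Bh$, we have

$$D^+\|y\|_*\le-\beta\|y\|_*+L,\qquad |h|\le L\|y\|_*,\qquad D^+\|u\|\le-\beta\|u\|+\tau L|h|.$$

Thus $y$, $\dot x$, and $\dot w$ are bounded, and the solution exists for all $t\ge0$. There is also a time $t_0$ after which

$$\|y\|_*\le2L/\beta,\qquad\|u\|\le2L^3\tau/\beta^2. \tag{4.3}$$

If both inequalities hold initially, we can take $t_0=0$.

Set $\varepsilon=\tau\beta^{-3-\nu}$, and define the scaled quantities

$$H=\beta|h|,\qquad U=\frac{\beta^2}{\tau}\|\dot x\|,\qquad Q=\frac\beta\tau\|\ddot x\|,\qquad V=\|\dot y\|_*,$$

together with

$$E=V+\varepsilon(U+H).$$

After time $t_0$, both $H$ and $U$ are at most $C$. The next result, proved in the appendix, shows that $E$ controls the gradient error and that the adjoint velocity $V$ is driven only by terms carrying a factor $\varepsilon$.

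**Proposition 3.** *Let assumption 1 hold and suppose $\varepsilon\le1/(2L^3)$. For $t\ge t_0$, put $t_-=\max\{t_0,t-1/\beta\}$, and let a bar denote the maximum over $[t_-,t]$. Then at time $t$,*

$$\beta|h-h^*|+|\dot h|\le CE, \tag{4.4}$$

*and*

$$U(t)\le e^{-\beta(t-t_-)}U(t_-)+C\bar H, \tag{4.5a}$$

$$Q(t)\le e^{-\beta(t-t_-)}Q(t_-)+C\bar E, \tag{4.5b}$$

$$V(t)\le e^{-\beta(t-t_-)}V(t_-)+C\varepsilon(\bar U+\bar Q+\bar H). \tag{4.5c}$$

## 5 Timescale Selection

**Theorem 1.** *For each $L\ge1$ there is a constant $c(L)>0$ with the following property. Suppose assumption 1 holds, in any norm and any dimensions, and*

$$0<\tau\le c(L)\,\beta^{3+1/(1+\alpha)}.$$

*Then along every solution of equation 2.1 with $x(0)\in\Omega$, the objective $\Phi(w(t))$ converges and $\nabla\Phi(w(t))\to0$.*

*If in addition $\nabla\Phi(w(0))\ne0$ and $(x(0),y(0))$ is sufficiently close to $(x^*(w(0)),y^*(w(0)))$, then the descent condition 4.1 holds for all $t\ge0$.*

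**Proof.** For a continuous function $Z\ge0$, define

$$Z^\sharp(t)=\max_{t_0\le s\le t}e^{\beta(s-t_0)/2}Z(s).$$

Suppose that $Z(t)\le e^{-\beta(t-t_-)}Z(t_-)+\bar W$ for all $t\ge t_0$. Considering the cases $t_-=t_0$ and $t_-=t-1/\beta$ separately gives

$$Z^\sharp\le Z(t_0)+e^{-1/2}Z^\sharp+e^{1/2}W^\sharp,$$

and hence $Z^\sharp\le5(Z(t_0)+W^\sharp)$. Applied to inequalities 4.5, this yields

$$\begin{aligned}
U^\sharp&\le C\big(U(t_0)+H^\sharp\big),\\
Q^\sharp&\le C\big(Q(t_0)+E^\sharp\big),\\
V^\sharp&\le C\big(V(t_0)+\varepsilon(U^\sharp+Q^\sharp+H^\sharp)\big).
\end{aligned}$$

Let $K$ be the value of $V+\varepsilon U+\varepsilon\beta\|Au\|/\tau$ at $t_0$. Since $Q\le\beta\|Au\|/\tau+LH$, the three bounds combine to give

$$E^\sharp\le C(K+\varepsilon H^\sharp+\varepsilon E^\sharp).$$

For small enough $c(L)$, the last term can be absorbed on the left. Inequality 4.4 then provides a constant $C_1$, depending only on $L$, such that

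$$e^{\beta(t-t_0)/2}\big(\beta|h-h^*|+|\dot h|\big)\le C_1\big(K+\varepsilon H^\sharp(t)\big). \tag{5.1}$$

We reduce $c(L)$ further so that $C_1\varepsilon\le1/8$.

Let $G(t)=e^{\beta(t-t_0)/2}H(t)$, whose running maximum is $H^\sharp$. If $G$ is bounded, then $h$ decays exponentially, and so does $h^*$ by inequality 5.1. In that case $w$ converges and $\nabla\Phi(w)\to0$.

If $G$ is unbounded, there is a time $t_1\ge t_0$ at which

$$G(t_1)=H^\sharp(t_1)>0,\qquad K\le\varepsilon G(t_1). \tag{5.2}$$

Consider any $t\ge t_1$ with $G(t)=H^\sharp(t)$. Near such a time $G$ is positive and $C^1$, and inequality 5.1 gives

$$\dot G(t)\ge\beta\big(\tfrac12G(t)-2C_1\varepsilon G(t)\big)\ge\tfrac14\beta G(t)>0.$$

So $G$ cannot fall below its running maximum, and $G=H^\sharp$ on $[t_1,\infty)$. On this interval, inequality 5.1 reduces to

$$\beta|h-h^*|+|\dot h|\le\tfrac14\beta|h|.$$

In particular, condition 4.1 holds. By inequality 4.2 and the lower bound on $\Phi$, the objective converges and $|h|^2$ is integrable. The derivative of $|h|^2$ is integrable too, because $|\dot h|\le|h|$. Therefore $h\to0$, and then $h^*\to0$.

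For the last assertion, note that inequalities 4.3 hold at time zero for initial states near $(x^*,y^*)$, so we may take $t_0=0$. As the initial state approaches $(x^*,y^*)$, we have $K\to0$ and $G(0)\to\beta|\nabla\Phi(w(0))|>0$. Thus condition 5.2 holds with $t_1=0$, and the argument following it applies from time zero. ∎

For the initial states in the last assertion, integrating inequality 4.2 and using $|h^*|\le\frac54|h|$ also gives a rate:

$$\min_{0\le s\le t}|\nabla\Phi(w(s))|^2\le\frac{3\,(\Phi(w(0))-\inf\Phi)}{\tau t}.$$

For comparison, fix positive derivative bounds in the construction of Flynn (2015). In his notation, his proposition 3 requires $p_2/p_1=O(\beta^2)$, and his propositions 5 and 6 supply constants with $(L_zh)(L_wu)\ge(L_wf)^2p_1/p_2$. The ratio allowed by his theorem 3 is then at most $\beta^2/((L_zh)(L_wu))=O(\beta^4)$. Theorem 1 enlarges this order by the factor $\beta^{-\alpha/(1+\alpha)}$.

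## 6 Necessity of the Separation

We need two standard facts. First, by the Routh–Hurwitz criterion, a cubic $z^3+c_2z^2+c_1z+c_0$ with positive coefficients and $c_0>c_1c_2$ has a root with positive real part.

Second, suppose the linearization of a smooth vector field at an equilibrium has an eigenvalue with positive real part. Then the initial points whose trajectories converge to that equilibrium form a set of Lebesgue measure zero. This follows from the center-stable manifold theorem (Shub, 1987, theorem III.7); see Lee, Simchowitz, Jordan, and Recht (2016) for the argument.

**Theorem 2.** *Fix any norm on $\mathbb R^n$ with $n\ge2$, and any $\beta\in(0,1]$ and $\alpha\in[0,1]$. There is a smooth system with one weight that satisfies assumption 1 with $L=1$ and $\Omega=\mathbb R^n$ and has the following property. For every*

$$\tau>32\,\beta^{3+1/(1+\alpha)},$$

*the initial points of equation 2.1 for which $\nabla\Phi(w(t))\to0$ form a set of measure zero.*

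**Proof.** By Auerbach's lemma, there are unit vectors $\xi_1,\xi_2$ and unit dual vectors $\ell_1,\ell_2$ with $\langle\ell_i,\xi_j\rangle=\delta_{ij}$. Write $x_i=\langle\ell_i,x\rangle$ and $y_i=\langle y,\xi_i\rangle$. With $\psi=\log\cosh$, define

$$f(x,w)=-2\beta x+w\,\xi_1+\beta^{1+\nu}\psi(\beta^{-\nu}x_1)\,\xi_2,\qquad g(x)=x_2.$$

Since $|\psi'|\le1$, the Jacobian differs from $-2\beta I$ by a matrix of norm at most $\beta$. This gives part a of assumption 1.

The function $\psi''$ takes values in $(0,1]$ and is 1-Lipschitz, so it is $\alpha$-Hölder with constant $1$. Hence $\|D_x^2f\|\le\beta^{1-\nu}\le1$, and the Hölder constant of $D_x^2f$ is at most $\beta^{1-\nu-\alpha\nu}=1$. This gives part b. Part c is immediate, and part d follows from

$$\Phi(w)=\tfrac12\beta^\nu\,\psi\Big(\frac{w}{2\beta^{1+\nu}}\Big)\ge0.$$

If $\Phi'(w(t))\to0$, this formula forces $w(t)\to0$. By contraction, the trajectory then converges to the equilibrium $(x,y,w)=(0,-\ell_2/(2\beta),0)$. The linearization there contains the closed subsystem

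$$\dot x_1=-2\beta x_1+w,\qquad\dot y_1=-2\beta y_1-\tfrac12\beta^{-\nu}x_1,\qquad\dot w=\tau y_1.$$

Its characteristic polynomial is

$$z^3+4\beta z^2+4\beta^2z+\tfrac12\tau\beta^{-\nu}.$$

This has a root with positive real part when $\tau>32\beta^{3+\nu}$, and the second fact above completes the proof. ∎

The instability is the classical one of a negative feedback loop with three stages, as in Goodwin's (1965) oscillator. Here the stages are the neuron, its adjoint, and the weight.

To combine the two theorems, fix the norm and the numbers $\alpha,\beta,L$. Call $\tau$ *safe* if $\nabla\Phi(w(t))\to0$ for every system satisfying assumption 1 and every trajectory with $x(0)\in\Omega$. Let $\tau_*$ be the supremum of those $\tau_0$ for which all $\tau\in(0,\tau_0]$ are safe.

**Corollary 1.** *For every norm on $\mathbb R^n$ with $n\ge2$, and all $\beta\in(0,1]$, $\alpha\in[0,1]$, and $L\ge1$,*

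$$c(L)\,\beta^{3+1/(1+\alpha)}\le\tau_*\le32\,\beta^{3+1/(1+\alpha)}.$$

## 7 Neural Networks

**Example 1.** Let $\sigma$ be the logistic function or the hyperbolic tangent, and consider

$$f(x,w)=-x+\sigma\big(W(w)x+b(w)\big) \tag{7.1}$$

with squared error as the loss. Suppose $W$ and $b$ are $C^2$ with bounded first and second derivatives. Suppose also that for some $p\in[1,\infty]$ and all $w$,

$$\sup|\sigma'|\;\|W(w)\|_p\le1-\beta.$$

This form covers examples 1 and 3 of Flynn (2015).

The network contracts at rate $\beta$ in the $p$-norm, and the cube $\Omega=[-1,1]^n$ is forward invariant. The $p$-norm is submultiplicative under entrywise products, so

$$\|D_x^kf\|\le\sup|\sigma^{(k)}|\;\|W\|_p^k\qquad(k=2,3).$$

The derivatives in part c of assumption 1 are bounded near the cube. Hence the assumption holds with $\alpha=1$. The constant $L$ may depend on $n$, the target, and the derivative bounds for $W$ and $b$, but it does not otherwise depend on $\beta$. By theorem 1, a ratio of order $\beta^{7/2}$ suffices.

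The system in theorem 2 leaves open whether these networks could tolerate a larger ratio, since for $\alpha=1$ its fourth derivative grows as $\beta\to0$. The next example shows that in general they cannot.

**Example 2.** Take two self-exciting neurons that receive one input weight with opposite signs:

$$\dot x_\pm=-x_\pm+\tanh(\gamma x_\pm+b\pm w),\qquad g(x)=\tfrac12(x_+-1)^2+\tfrac12(x_--1)^2, \tag{7.2}$$

where

$$\gamma=1-\beta,\qquad b=\operatorname{artanh}\sqrt\beta-\gamma\sqrt\beta>0.$$

Equivalently, a single neuron is trained on the two inputs $\pm1$ with the common target $1$. This network has the form of equation 7.1 and contracts at rate $\beta$ in every $p$-norm. Each derivative of $f$ of positive order is bounded independently of $\beta$.

**Theorem 3.** *Let $0<\beta\le1/32$. The objective of network 7.2 has exactly one critical point, its global minimum $w=0$. If*

$$40\,\beta^{7/2}\le\tau\le\sqrt\beta/16,$$

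*then the initial points of equation 2.1 for which $\nabla\Phi(w(t))\to0$ form a set of measure zero.*

The proof is in the appendix. Together with theorem 1, it shows that for this network the first loss of convergence occurs at $\tau=\Theta(\beta^{7/2})$. The failure affects almost every initial point, so it cannot be prevented by requiring $(x,y)$ to start within some positive distance of equilibrium.

## 8 Conclusion

Under assumption 1, the worst-case timescale ratio for continuous-time recurrent backpropagation has order $\beta^{3+1/(1+\alpha)}$ in every normed space of dimension at least two. For smooth sigmoid networks this improves the order $\beta^4$ by a factor of $\beta^{-1/2}$, and example 2 shows that no larger improvement holds for that class. A change of norm can still help a particular network by improving $\beta$ or $L$, but it leaves the worst-case exponent unchanged.

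The constant $c(L)$ produced by our proof is very small, so the result describes scaling and does not supply a practical learning rate. Finding the best constant for $\alpha>0$ remains open. We have also not treated discrete time, where the same curvature estimate might allow single-loop bilevel methods to take larger outer steps when the inner problem is smoother.

## Appendix

**Proof of Proposition 2.** Let $P(t,r)$ be the propagator of $\dot\xi=A(t)\xi$, so that $\|P(t,r)\|\le1$ for $t\ge r$. For $r<r'$ in $I$, define the symmetric bilinear map

$$M_{r,r'}(\xi_0,\eta_0)=\int_r^{r'}P(r',t)\,T(t)\big(P(t,r)\xi_0,P(t,r)\eta_0\big)\,dt.$$

Let $\|\xi_0\|\le1$, and solve equation 3.2 from $z(r)=s\xi_0$. Put $R=\delta(L/\beta)^{-\nu}$. By proposition 1, $z(r')$ is holomorphic in $s$ near the disc $|s|\le R$ and satisfies $N(z(r'))\le11R$ on that disc. Its Taylor coefficients are real vectors, and the coefficient of $s^2$ is $\frac12M_{r,r'}(\xi_0,\xi_0)$. Therefore

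$$\tfrac12R^2M_{r,r'}(\xi_0,\xi_0)=\frac1\pi\int_0^{2\pi}\operatorname{Im}z(r')\big|_{s=Re^{i\theta}}\,\sin2\theta\,d\theta.$$

It follows that $\|M_{r,r'}(\xi_0,\xi_0)\|\le44/R$. Polarization gives

$$\|M_{r,r'}\|\le88/R\le C\beta^{-\nu}. \tag{A.1}$$

For general curves, variation of constants gives

$$\xi(t)=P(t,t_a)\xi(t_a)+\int_{t_a}^tP(t,r)(\dot\xi-A\xi)(r)\,dr,$$

$$p(t)=P(t_b,t)^\top p(t_b)-\int_t^{t_b}P(r,t)^\top(\dot p+A^\top p)(r)\,dr,$$

and the analogous formula for $\eta$. These express each curve as a superposition of homogeneous solutions. The sources of the three superpositions have total norms $[\xi]$, $[p]_*$, and $[\eta]$.

Consider a source $\xi_0$ at time $r_1$, a source $\eta_0$ at time $r_2$, and a source $p_0$ at time $r_3$. Put $r=\max\{r_1,r_2\}$. Their contribution to the integral in inequality 3.6 vanishes unless $r<r_3$, in which case it equals

$$\big\langle p_0,\ M_{r,r_3}\big(P(r,r_1)\xi_0,\,P(r,r_2)\eta_0\big)\big\rangle.$$

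By inequality A.1, this has absolute value at most $C\beta^{-\nu}\|p_0\|_*\|\xi_0\|\|\eta_0\|$. Integrating over the sources, by Fubini's theorem, proves inequality 3.6.

For inequality 3.7, take a constant path and constant curves on an interval of length $1/\beta$. The integral equals $\langle p,T(\xi,\eta)\rangle/\beta$. Also,

$$[\xi]=\|\xi\|+\|A\xi\|/\beta\le2\|A\xi\|/\beta,$$

and likewise for $\eta$ and $p$. Substituting in inequality 3.6 gives the result. ∎

**Proof of Proposition 3.** Write $q=\dot u$, $v=\dot y$, $f_{xw}=D^2_{x,w}f$, and $f_{ww}=D_w^2f$. We repeatedly use inequalities 4.3, the bound $U+H\le C$, and $\tau\beta^{-3}\le\varepsilon$.

*The derivative of $h$.* Differentiating $h=B^\top y$ gives

$$\dot h=B^\top v+\big(f_{xw}(u,\cdot)+\tau f_{ww}(h,\cdot)\big)^\top y.$$

Hence

$$|\dot h|\le LV+C\tau\beta^{-3}U+C\tau\beta^{-2}H\le CE. \tag{A.2}$$

*The gradient error.* Fix $t$, and thereby $x$, $w$, and $u$. For this $w$, define $\hat h(x')=B^\top A^{-\top}\nabla g$, with all factors evaluated at $x'$. Then $\hat h(x^*)=h^*$. Since $y=A^{-\top}(\nabla g+v)$, we have

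$$|h-\hat h(x)|\le LV/\beta.$$

For $0\le\theta\le1$, let $x_\theta$ be the equilibrium of the contracting field $f(\cdot,w)-\theta u$. This curve runs from $x^*$ to $x$, and the implicit function theorem gives $dx_\theta/d\theta=A^{-1}u$, with $A$ evaluated at $x_\theta$. Its length is at most $\|u\|/\beta\le2L^3\varepsilon\le1$. Since $x\in\Omega$, all the bounds of assumption 1 hold along it.

For a unit vector $\omega\in\mathbb R^d$, put $\xi=A^{-1}u$, $\eta=A^{-1}B\omega$, and $p=A^{-\top}\nabla g$, all evaluated at $x_\theta$. Then

$$\frac d{d\theta}\langle\hat h(x_\theta),\omega\rangle=D_x^2g(\xi,\eta)+\langle p,f_{xw}(\xi,\omega)\rangle-\langle p,T(\xi,\eta)\rangle.$$

The first two terms are bounded by $C\beta^{-2}\|u\|$. By inequality 3.7, the third is bounded by $C\beta^{-2-\nu}\|u\|$. Integrating in $\theta$ gives

$$\beta|h-h^*|\le LV+C\beta^{-1-\nu}\|u\|=LV+C\varepsilon U.$$

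With inequality A.2, this proves inequality 4.4.

*The velocity of the neurons.* Inequality 4.5a follows from variation of constants in $\dot u=Au+\tau Bh$. The same equation shows that on $[t_-,t]$,

$$[u]\le C\tau\beta^{-2}(\bar U+\bar H). \tag{A.3}$$

*The acceleration of the neurons.* Differentiating once more gives

$$\dot q=Aq+T(u,u)+2\tau f_{xw}(u,h)+\tau^2f_{ww}(h,h)+\tau B\dot h.$$

Apply variation of constants on $[t_-,t]$ and multiply by $\beta/\tau$. The last three terms contribute at most

$$C\big(\tau\beta^{-3}\bar U\bar H+\tau\beta^{-2}\bar H^2+\bar E\big)\le C\bar E.$$

To treat $T(u,u)$, pair its contribution with a unit dual vector $p_0$. The curve $p(s)=P(t,s)^\top p_0$ has $[p]_*=1$. Inequalities 3.6 and A.3 therefore give

$$\frac\beta\tau\Big\|\int_{t_-}^tP(t,s)\,T(u,u)\,ds\Big\|\le C\varepsilon(\bar U+\bar H)^2\le C\bar E.$$

This proves inequality 4.5b.

*The velocity of the adjoint.* We have

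$$\dot v=A^\top v+T(u,\cdot)^\top y+\tau f_{xw}(\cdot,h)^\top y-D_x^2g(u,\cdot).$$

Let $\Psi(t,s)$ be the propagator of $\dot v=A^\top v$. Its operator norm for $\|\cdot\|_*$ is at most $e^{-\beta(t-s)}$. In variation of constants on $[t_-,t]$, the last two terms contribute at most $C\tau\beta^{-3}(\bar H+\bar U)$.

Pair the contribution of $T(u,\cdot)^\top y$ with a unit vector $\zeta_0$. The result is

$$\int_{t_-}^t\langle y,T(u,\zeta)\rangle\,ds,\qquad\zeta(s)=\Psi(t,s)^\top\zeta_0. \tag{A.4}$$

Here $d\zeta/ds=-A\zeta$ and $\zeta(t)=\zeta_0$. Proposition 2 holds along every continuous path, so we may apply it to the trajectory traversed backward. In the variable $r=t-s$,

$$\frac{d\zeta}{dr}-A\zeta=0,\qquad\frac{dy}{dr}+A^\top y=\nabla g,\qquad\frac{du}{dr}-Au=-2q+\tau Bh.$$

For the reversed curves, it follows that

$$[\zeta]=1,\qquad[y]_*\le3L/\beta,\qquad[u]\le C\tau\beta^{-2}(\bar U+\bar Q+\bar H).$$

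By inequality 3.6, the integral A.4 has absolute value at most $C\varepsilon(\bar U+\bar Q+\bar H)$. This proves inequality 4.5c. ∎

**Proof of Theorem 3.** Let $X(s)$ solve $X=\tanh(\gamma X+s)$. This function is odd and increasing, with values in $(-1,1)$. Its derivative,

$$X'=\frac{1-X^2}{1-\gamma(1-X^2)},$$

is strictly decreasing in $|s|$. The objective is even, and

$$\Phi'(w)=\big(1-X(b-w)\big)X'(b-w)-\big(1-X(b+w)\big)X'(b+w).$$

For $w>0$ we have $|b-w|<b+w$, so each factor in the first product exceeds the corresponding positive factor in the second. Thus $\Phi'(w)>0$, which proves the first assertion.

Suppose now that $\Phi'(w(t))\to0$. Since $w(t)$ is continuous, it tends to $0$, $+\infty$, or $-\infty$. Put $d_\pm=\tanh'(\gamma x_\pm+b\pm w)$. The adjoint and weight equations are

$$\dot y_\pm=(-1+\gamma d_\pm)y_\pm+1-x_\pm,\qquad\dot w=\tau(d_+y_+-d_-y_-).$$

If $w\to+\infty$, then $x_\pm\to\pm1$ and $d_\pm\to0$, so $y_+\to0$ and $y_-\to2$. The arguments of $\tanh'$ are $\pm w+O(1)$, so $d_+/d_-$ stays bounded. Then $\dot w$ is eventually negative, a contradiction. The case $w\to-\infty$ is symmetric.

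Hence $w\to0$, and by contraction the trajectory converges to the equilibrium

$$w=0,\qquad x_\pm=\sqrt\beta,\qquad y_\pm=\frac{1-\sqrt\beta}{a},\qquad\text{where }a=1-\gamma^2.$$

It remains to show that this equilibrium is linearly unstable. There, $\tanh'=\gamma$ and $\tanh''=-2\gamma\sqrt\beta$. Put

$$k=\frac{2\gamma\sqrt\beta\,(1-\sqrt\beta)}{a}.$$

For $\beta\le1/32$, we have $a\le2\beta\le1/16$ and

$$k\sqrt\beta=(1-\sqrt\beta)\,\frac{2-2\beta}{2-\beta}\in[\tfrac45,1].$$

Perturb $x_\pm$ by $\pm\xi$, $y_\pm$ by $\pm\eta$, and $w$ by $\omega$. These perturbations form an invariant subspace of the linearization, on which

$$\begin{aligned}
\dot\xi&=-a\xi+\gamma\omega,\\
\dot\eta&=-a\eta-\xi-\gamma k(\gamma\xi+\omega),\\
\dot\omega&=2\tau\big(\gamma\eta-k(\gamma\xi+\omega)\big).
\end{aligned}$$

With $m=\tau k$, and using $a+\gamma^2=1$, the characteristic polynomial is

$$z^3+2(a+m)z^2+(a^2+4m)z+2(m+\tau\gamma^2).$$

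The assumed range of $\tau$ gives $4a^3\le32\beta^3\le m\le1/16$. Consequently,

$$(a+m)(a^2+4m)=a^3+m(4a+a^2+4m)\le m\big(\tfrac14+\tfrac14+\tfrac1{256}+\tfrac14\big)<m.$$

The constant coefficient therefore exceeds the product of the two middle coefficients. The two facts stated at the start of section 6 complete the proof. ∎
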